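# Limits of Effective Reproduction Numbers for Layered-network Epidemics with Time-varying Rates and Multiple Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines limits on efficient eradication tests for the discrete-time networked SIWS (susceptible-infected-water-susceptible) model under arbitrary switching among $q$ parameter sets. Let $\kappa$ be the largest factor by which a healing or decay rate varies, and let $s$ be the input length. The effective reproduction number of Cui, Liu, Jardón-Kojakhmetov and Cao overestimates the exact one by at most $q\kappa$, and sometimes by $\kappa$. For every $k$, we reduce this factor to $s^{O(1)}\kappa^{1/k}$ with a linear program solvable in time $s^{O(k)}$. Under the exponential time hypothesis, this accuracy is impossible in time $s^{o(k)}$. For every fixed $\epsilon>0$, approximation within $2^{s^{1-\epsilon}}$ is NP-hard. Without any complexity assumption, monotone circuits whose error is bounded in terms of the number $N$ of nodes need $2^{N^{1/6}}$ operations for infinitely many $N$. The lower bounds use directed networks, growing $q$ and widely separated rates. They hold even when only the decay rates of the resources vary. The results extend to the healthy state of the multi-virus model.

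## 1 Introduction

A reproduction number indicates whether a disease dies out, and also by what factor transmission must be cut if it does not. For the discrete-time networked SIS model with constant rates, it is the spectral radius of one matrix [2]. The same holds for the SIWS model, in which the pathogen also travels through a shared resource such as a water supply [3].

Real rates change over time, for instance when resources are disinfected in turn. Cui, Liu, Jardón-Kojakhmetov and Cao [1] therefore introduced a discrete-time SIWS model with multiple resources and time-varying rates. They bound each infection rate from above and each healing or decay rate from below, and propose
$$R_{\rm env}=\rho(D_{f\min}^{-1}B_{f\max})$$
as an effective reproduction number [1, Section 3.4]. If $R_{\rm env}<1$, the virus is eradicated. They also report a simulation in which this test fails and a virus persists, and they leave that regime for future work [1, Section 5.3].

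Exact criteria are known for switched SIS models. Ait Rami et al. [4] and Sanatkar et al. [5] express the threshold through a joint spectral radius. However, this quantity is NP-hard to compute to high precision [6, 7], and stability under switching is NP-hard in continuous time as well [8]. Such results leave room for a test that is always correct up to a moderate factor in the transmission rates. Blondel and Nesterov [7] do approximate the joint spectral radius to relative accuracy $\epsilon$, but in time exponential in $1/\epsilon$. For an epidemic, $\epsilon$ may have to be as small as the slowest decay per time step. The closest inapproximability result for a stability margin that we know is due to Fu [9]. It concerns the real structured singular value, where the uncertainty is static and the matrices have entries of both signs.

We therefore ask how far any efficiently computable number can improve on $R_{\rm env}$. Let $R_*$ be the exact reproduction number under arbitrary switching among $q$ given parameter sets. Let $\kappa$ be the largest factor by which one healing or decay rate varies, and let $s$ be the input length. The ratio $R_{\rm env}/R_*$ is at most $q\kappa$ and can equal $\kappa$.

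The contributions are as follows.

1. For every $k$, a linear program solvable in time $s^{O(k)}$ estimates $R_*$ within $s^{O(1)}\kappa^{1/k}$. The dependence on $\kappa$ disappears when $k\ge q$.
2. Under the exponential time hypothesis, this running time is optimal up to the constant in its exponent.
3. For every fixed $\epsilon>0$, it is NP-hard to distinguish $R_*\le 2^{-s^{1-\epsilon}}$ from $R_*\ge 2^{s^{1-\epsilon}}$. In terms of input length alone, the guarantee $q\kappa\le2^{O(s)}$ of [1] is thus close to the best possible, unless P = NP.
4. Unconditionally, no circuit of polynomially many monotone operations approximates $R_*$ within a factor that depends only on the number of nodes.

The lower bounds use directed networks, a growing number of parameter sets and widely separated rates. Only the decay rates of the resources vary in them. The difficulty thus arises from two features that [1] combines: multiple resources and time-varying rates.

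Section 2 describes the model, and Section 3 states the main results. Section 4 treats multiple viruses, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$. The spectral radius of $M$ is $\rho(M)$. Inequalities between vectors or matrices are entrywise, and $z\gg\mathbf 0$ means that all entries of $z$ are positive. The symbol $\mathbf 1$ denotes a vector or sequence of ones, and $e_\sigma$ is a coordinate vector.

## 2 Preliminaries and Single-virus Model Description

### 2.1 Preliminaries

Consider matrices $A^1,\dots,A^q$. A *word* is a finite sequence $\omega=(\sigma_1,\dots,\sigma_T)$ in $[q]$. Its length is $|\omega|=T$, and $A_\omega=A^{\sigma_T}\cdots A^{\sigma_1}$. The joint spectral radius is
$$\lim_{T\to\infty}\max_{|\omega|=T}\|A_\omega\|^{1/T}.$$
If it is less than one, all products decay at a common exponential rate. If the products are bounded, it is at most one.

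The exponential time hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$. An *$r$-clique* of a graph is a set of $r$ pairwise adjacent vertices. Appendix A.1 recalls the published results that we use.

### 2.2 Model Description

There are $n$ population nodes with infected fractions $x$ and $m$ resources with pathogen concentrations $w$. Put $N=n+m$, $z=[x^\top,w^\top]^\top$ and $Z=\operatorname{diag}(x_1,\dots,x_n,0,\dots,0)$. The model of [1] is
$$z(t+1)=z(t)-h\big(D_f^{\sigma(t)}-(I-Z(t))B_f^{\sigma(t)}\big)z(t).\tag{1}$$
Here $h$ is the sampling period and $\sigma(t)\in[q]$ is an arbitrary switching signal. Each *mode* $\sigma$ specifies
$$B_f^\sigma=\begin{bmatrix}B^\sigma&B_w^\sigma\\ C_w^\sigma&\mathbf 0\end{bmatrix},\qquad D_f^\sigma=\begin{bmatrix}D^\sigma&\mathbf 0\\ \mathbf 0&D_w^\sigma\end{bmatrix}.$$
The blocks $B^\sigma$, $B_w^\sigma$ and $C_w^\sigma$ contain the person-to-person, resource-to-person and person-to-resource rates. The diagonal matrices $D^\sigma$ and $D_w^\sigma$ contain the healing and decay rates.

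For $i\in[N]$, let $d_i^\sigma=h(D_f^\sigma)_{ii}$ and $d_i=(d_i^1,\dots,d_i^q)^\top$. Define
$$\kappa=\max_{i,\sigma,\sigma'}\frac{d_i^\sigma}{d_i^{\sigma'}},\qquad d_{\min}=\min_{i,\sigma}d_i^\sigma,\qquad L=\Big\lceil\log_2\frac{2}{d_{\min}}\Big\rceil.$$
Note that $\kappa$ only compares rates of the same node.

In statements about algorithms, $h$ and all matrix entries are rational numbers written in binary, and $s$ is their total length. In particular, $N$, $q$, $L$ and $\log\kappa$ are $O(s)$.

### 2.3 Technical Assumptions

The following assumptions from [1] are in force throughout.

**Assumption 1.** In every mode, $B_f^\sigma\ge\mathbf 0$ and $0<d_i^\sigma\le1$ for all $i$. There is $w_{\max}>0$ such that, in every mode,
$$C_w^\sigma\mathbf 1\le w_{\max}D_w^\sigma\mathbf 1,\qquad h(B^\sigma\mathbf 1+w_{\max}B_w^\sigma\mathbf 1)\le\mathbf 1.$$

**Assumption 2.** Every $B_f^\sigma$ is irreducible.

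**Remark 1 (System domain).** Under Assumption 1, the set $\mathcal D=[0,1]^n\times[0,w_{\max}]^m$ is positively invariant. Indeed, each updated coordinate is a convex combination of two numbers in its allowed interval.

## 3 Main Results on the Single-virus Model

### 3.1 Reproduction number

Let $A^\sigma(\theta)=I-hD_f^\sigma+\theta hB_f^\sigma$. This is the linearization of (1) at the healthy state, with all transmission rates multiplied by $\theta$. Denote the joint spectral radius of these $q$ matrices by $\hat\rho(\theta)$.

**Proposition 1.** *There is a unique $\theta_*>0$ with $\hat\rho(\theta_*)=1$. Moreover, $\hat\rho(\theta)<1$ for $\theta<\theta_*$ and $\hat\rho(\theta)>1$ for $\theta>\theta_*$. Put $R_*=1/\theta_*$.*

*i) If $R_*<1$, the healthy state of (1) is exponentially stable on all of $\mathcal D$, uniformly over switching signals.*

*ii) If $R_*>1$, it is unstable under some periodic signal.*

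**Proof.** See Appendix A.2.

Proposition 1 restates the criterion of [4, 5] for (1), with the normalization used for periodic epidemics in [10, 11]. We do not claim it as new. For one mode, $R_*=\rho(D_f^{-1}B_f)$. Multiplying every $B_f^\sigma$ by $\alpha$ multiplies $R_*$ by $\alpha$.

We say that an estimate $\hat R$ has *loss at most $\Lambda$* if
$$R_*\le\hat R\le\Lambda R_*.$$
The test $\hat R<1$ then guarantees eradication, and it succeeds whenever $R_*<1/\Lambda$.

The best version of $R_{\rm env}$ takes $B_{f\max}$ and $D_{f\min}$ to be the entrywise maximum and minimum over the modes. We use this version.

**Proposition 2.** *The estimate $R_{\rm env}$ has loss at most $q\kappa$.*

**Proof.** See Appendix A.3.

Example 1 in Section 5 shows that the factor $\kappa$ does occur.

### 3.2 A hierarchy of sharper tests

Fix an integer $k\ge1$. A *budget* is a vector $\tau\in\{0,1,2,4,\dots,2^L\}^q$ with at least one and at most $k$ nonzero entries. It records roughly how many steps a schedule spends in each mode.

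For two budgets, let $\tau\vee\tau'$ be their entrywise maximum. If it has at most $k$ nonzero entries, put $\tau\oplus\tau'=\tau\vee\tau'$. Otherwise, form $\tau\oplus\tau'$ by keeping only the largest entry of $\tau\vee\tau'$, with ties broken by index. We call the second case a *truncation*.

Let $\hat B_{ij}^\sigma$ be the positive entry $h(B_f^\sigma)_{ij}$ rounded up to an integer power of two. Given $\theta>0$, we derive triples $(i,j,\tau)$ with positive values by three rules.

- **(R1) Transmission.** If $(B_f^\sigma)_{ij}>0$, derive $(i,j,e_\sigma)$ with value $\theta\hat B^\sigma_{ij}$.
- **(R2) Chaining.** From $(i,a,\tau)$ with value $v$ and $(a,j,\tau')$ with value $v'$, derive $(i,j,\tau\oplus\tau')$ with value $vv'$.
- **(R3) Repetition.** From $(i,j,\tau)$ with value $v$, derive $(i,j,2\tau)$ with value $2v$, provided that $(d_i+d_j)^\top\tau\le1$.

The condition in (R3) ensures that $2\tau$ is a budget.

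Informally, a value is the amount of infection that a schedule produces at $i$ from one unit at $j$. Running the schedule twice doubles this amount, as long as neither end has time to decay. This rule is similar in spirit to the stabilization operation for distance automata [13].

The set of derivable triples does not depend on $\theta$. Introduce a real variable $u_{ij\tau}$ for each such triple, and maximize $\xi$ subject to
$$u_{ije_\sigma}\ge\xi+\log_2\hat B^\sigma_{ij},\qquad u_{i,j,\tau\oplus\tau'}\ge u_{ia\tau}+u_{aj\tau'},\qquad u_{i,j,2\tau}\ge u_{ij\tau}+1.\tag{2}$$
There is one constraint for each applicable instance of (R1), (R2) and (R3), respectively.

**Theorem 1.** *For every $k\ge1$, the program (2) has a finite optimum $\xi_k$, computable in time $s^{O(k)}$. The number $R_k=200NL\,2^{-\lfloor\xi_k\rfloor}$ satisfies*
$$R_*\le R_k\le2^{18}NL\,\kappa^{1/k}R_*.$$
*If $k\ge q$, the factor $\kappa^{1/k}$ can be omitted.*

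**Proof.** See Appendix A.4.

For a fixed number of modes, the dependence on $\kappa$ can therefore be removed in polynomial time. This covers the two-mode setting simulated in [1]. The constant is not optimized, and the guarantee improves on Proposition 2 only when $q\kappa$ is large.

### 3.3 A network with flushed resources

We call (1) a *flushing system* if it has the following properties:

- There is no person-to-person transmission.
- The matrix $B_f$ and the healing rates are the same in all modes.
- Each resource either decays at its base rate or is *flushed*, in which case it decays $\kappa$ times faster.

A mode is then just a set of flushed resources.

Let $G$ be a simple undirected graph on $[\nu]$. Choose integers $2\le r\le\nu$ and $\kappa\ge8\nu$, and any $0<h\le1/\kappa$. We construct a flushing system $\Sigma(G,r,\kappa)$.

The population nodes are $p_1,\dots,p_{2r+1}$. The resources form layers $\mathcal W_1,\dots,\mathcal W_{2r+1}$, arranged in a ring:
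$$p_1\to\mathcal W_1\to p_2\to\mathcal W_2\to\cdots\to p_{2r+1}\to\mathcal W_{2r+1}\to p_1.$$
Each arrow stands for all edges between the node and the layer. Every node $i$ has a base rate $\gamma_i$, as follows.

| Nodes | Position | Base rate |
|---|---|---|
| Population nodes $p_a$ | between the layers | $1$ |
| *Stores* $(a,v)$, $v\in[\nu]$ | $\mathcal W_a$, $a\in[r]$ | $\kappa^{a-r-1}$ |
| One *gate* $g_b$ | $\mathcal W_{r+b}$, $b\in[r]$ | $1$ |
| One *reservoir* $o$ | $\mathcal W_{2r+1}$ | $\kappa^{-r}$ |

Set $(B_f)_{ij}=\gamma_i$ for every edge $j\to i$, and set all other entries to zero. The entry $(D_f^\sigma)_{ii}$ is $\kappa\gamma_i$ if mode $\sigma$ flushes $i$, and $\gamma_i$ otherwise.

There is one mode $\sigma_{b,u}$ for each $b\in[r]$ and $u\in[\nu]$. It flushes:

- every gate except $g_b$;
- every store $(b,v)$ with $v\ne u$;
- every store $(a,v)$ with $a\ne b$ and $v$ not adjacent to $u$, including $v=u$.

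Thus $N=r\nu+3r+2$ and $q=r\nu$. Assumptions 1 and 2 hold with $w_{\max}=1$. Since $h(1+\nu)\le1$, the stricter sampling condition [1, Assumption 3] holds too.

**Proposition 3.** *If $G$ has an $r$-clique, then $\Sigma(G,r,\kappa)$ has $R_*\ge1/(4\nu)$. Otherwise, it has $R_*\le\nu\,\kappa^{-1/(4r+2)}$.*

**Proof.** See Appendix A.5.

**Remark 2 (Interpretation).** On each trip around the ring, the pathogen passes through one store in each of the first $r$ layers, and then through every gate. The stores release it slowly, so the gates must open repeatedly while those stores remain unflushed. This is possible exactly when the chosen stores form a clique. The bounds hold for arbitrarily small $h$, so the effect is not caused by coarse sampling.

### 3.4 Lower bounds

We first show that the trade-off in Theorem 1 has the right order.

**Theorem 2.** *Assume the ETH. Fix a constant $c_0>0$ and a computable function $f$. No algorithm, given $k$ and a flushing system, returns an estimate with loss at most $s^{c_0}\kappa^{1/k}$ in time $f(k)s^{o(k)}$.*

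**Proof.** See Appendix A.6.

Next, even systems that are very far from the threshold are hard to classify.

**Theorem 3.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish flushing systems with $R_*\le2^{-s^{1-\epsilon}}$ from flushing systems with $R_*\ge2^{s^{1-\epsilon}}$.*

**Proof.** See Appendix A.6.

The last bound needs no complexity hypothesis. Both $R_*$ and $R_{\rm env}$ are nondecreasing in the transmission rates $(B_f^\sigma)_{ij}$ and the lifetimes $1/(D_f^\sigma)_{ii}$. A *monotone circuit* starts from these quantities and nonnegative constants. Each operation applies a nonnegative, nondecreasing function to one or two earlier results. Sums, products, maxima, minima and positive powers are all allowed.

**Theorem 4.** *Let $f:\mathbb N\to[1,\infty)$ be any function. For infinitely many $N$, there are dimensions $n,m,q$ with $n+m=N$ and $q\le N$, and a sampling period $h$, with the following property. Every monotone circuit with loss at most $f(N)$ on all flushing systems with these dimensions and this sampling period has at least $2^{N^{1/6}}$ operations.*

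**Proof.** See Appendix A.6.

**Remark 3 (Spectral tests).** Theorem 4 also covers estimates of the form $\rho(M)$, where $M$ is a nonnegative matrix whose entries are computed by a monotone circuit. The number $R_{\rm env}$ is of this form.

To see this, let $M$ have order $P$, and let $\mu$ be the largest geometric mean of its entries along a cycle. Counting walks gives the standard bounds $\mu\le\rho(M)\le P\mu$. The number $\mu$ can be computed with $O(P^4)$ products, maxima and roots. If $P\le2^N$, apply Theorem 4 to $P\mu$, with $2^Nf(N)$ in place of $f(N)$. It follows that loss $f(N)$ requires either the matrix or the circuit to have size $2^{\Omega(N^{1/6})}$, for infinitely many $N$.

## 4 Extension to the Multi-virus Model

For $l$ competing viruses driven by one switching signal, the model of [1] is
$$z^a(t+1)=z^a(t)-h\Big(D_f^{a,\sigma(t)}-\Big(I-\sum_{b=1}^lZ^b(t)\Big)B_f^{a,\sigma(t)}\Big)z^a(t),\qquad a\in[l].\tag{3}$$
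We assume that every virus satisfies Assumptions 1 and 2. As in [1], we also require
$$h\sum_{a=1}^l\big(B^{a,\sigma}\mathbf 1+w^a_{\max}B_w^{a,\sigma}\mathbf 1\big)\le\mathbf 1$$
in every mode. The system domain consists of the nonnegative states with $\sum_ax^a\le\mathbf 1$ and $w^a\le w^a_{\max}\mathbf 1$. Let $R_*^a$ be the reproduction number of virus $a$ alone.

**Corollary 1.** *Statements i) and ii) of Proposition 1 hold for (3) on this domain, with $R_*=\max_aR_*^a$. Let $\kappa$ and $L$ be the largest values among the viruses. Then $\max_aR_k^a$ satisfies the bounds of Theorem 1. Theorems 2–4 hold for every fixed $l$.*

**Proof.** See Appendix A.7.

## 5 Examples

**Example 1 (The envelope can lose $\kappa$).** Take the two modes $(B_f,D_f)$ and $(\kappa B_f,\kappa D_f)$, with $h$ small enough for Assumption 1. Put $R_0=\rho(D_f^{-1}B_f)$. Both matrices $A^\sigma(1/R_0)$ fix the Perron vector of $D_f^{-1}B_f$. Hence $R_*=R_0$, whereas $R_{\rm env}=\kappa R_0$. Failure of the test in [1] therefore need not imply instability.

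**Example 2 (Same envelope, different thresholds).** Take $r=\nu=2$ in Section 3.3. This gives five population nodes, seven resources and four modes. There are two choices of $G$, and they yield the same $B_{f\max}$ and $D_{f\min}$.

For a positive diagonal matrix $\Delta$, the number $\rho(\Delta^{-1}B_f)^{10}$ is the sum of $\prod_i\gamma_i/\Delta_{ii}$ over the four routes around the ring. Every mode flushes a gate. Together with Proposition 3, this gives the following values.

| Graph $G$ | $\max_\sigma\rho((D_f^\sigma)^{-1}B_f)$ | $R_*$ | $R_{\rm env}$ |
|---|---|---|---|
| One edge | $\le(4/\kappa)^{1/10}$ | $\ge1/8$ | $2^{1/5}$ |
| No edge | $\le(4/\kappa)^{1/10}$ | $\le2\kappa^{-1/10}$ | $2^{1/5}$ |

As $\kappa$ grows, the instantaneous reproduction number proposed in [1] underestimates $R_*$ by an unbounded factor in the first system. The envelope overestimates $R_*$ by an unbounded factor in the second.

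## 6 Conclusion and Discussion

We have studied how far the effective reproduction number of [1] can be improved under arbitrary switching among finitely many modes. Its dependence on $\kappa$ can be reduced to $\kappa^{1/k}$ in time $s^{O(k)}$, at the price of a factor $O(NL)$. Under the ETH, the exponent in this running time has the optimal order. Separate NP-hardness and monotone-circuit bounds show that large errors are unavoidable even when only the decay rates of the resources vary.

These are worst-case, asymptotic results, and they do not say that $R_{\rm env}$ is inaccurate on typical networks. We have not determined the best prefactor in Theorem 1 or the best constant in the exponent. The best efficient guarantee for constant healing and decay rates is also not settled here.

## Appendix

### A.1 Known results

Besides the Perron–Frobenius theorem and the polynomial-time solvability of linear programs, we use the following results.

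**Lemma 1** ([14]). *The joint spectral radius of a finite family of matrices equals $\limsup_{T\to\infty}\max_{|\omega|=T}\rho(A_\omega)^{1/T}$.*

**Lemma 2** ([15, 16]). *Given a graph on $\nu$ vertices and an integer $r$, deciding whether there is an $r$-clique is NP-complete. Under the ETH, it cannot be decided in time $f(r)\nu^{o(r)}$ for any computable $f$.*

**Lemma 3** ([17]). *Let $r=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$. Consider a circuit of nondecreasing real operations with at most two arguments, whose inputs are the edge indicators of a graph on $[\nu]$. Suppose that it outputs $1$ on graphs with an $r$-clique and $0$ on complete $(r-1)$-partite graphs. Then it has $2^{\Omega((\nu/\log\nu)^{1/3})}$ operations.*

### A.2 Proof of Proposition 1

We use Kingman's convexity argument [12]. The sum of the entries of $A_\omega(\theta)$ is a nonzero polynomial in $\theta$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in $\log\theta$. Taking maxima and limits shows the same for $\log\hat\rho(\theta)$.

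For small $\theta$, all matrices $A^\sigma(\theta)$ have row sums less than one. On the other hand, $\hat\rho(\theta)\ge\theta h\rho(B_f^1)\to\infty$ as $\theta\to\infty$. The assertions about $\theta_*$ follow by convexity.

Statement i) follows from $\mathbf 0\le z(t+1)\le A^{\sigma(t)}(1)z(t)$.

For ii), Lemma 1 gives a word $\omega$ with $\rho(A_\omega(1))>1$. Repeat it periodically. Let $y\ge\mathbf 0$ be a left Perron vector of $A_\omega(1)$, and choose $\epsilon\in(0,1)$ with
$$(1-\epsilon)^{|\omega|}\rho(A_\omega(1))>1.$$
While $\|z(t)\|_\infty\le\epsilon$, we have $z(t+1)\ge(1-\epsilon)A^{\sigma(t)}(1)z(t)$. Thus $y^\top z$ grows by a fixed factor in each period. Every trajectory with $z(0)\gg\mathbf 0$ must therefore leave this neighbourhood. ∎

### A.3 Proof of Proposition 2

Let $M$ be irreducible and nonnegative, and let $\Delta$ be positive diagonal with $h\Delta\le I$. At $\theta=1/\rho(\Delta^{-1}M)$, the nonnegative matrix $I-h\Delta+\theta hM$ fixes a positive vector. Its spectral radius is therefore one.

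Since $A^\sigma(\theta)\le I-hD_{f\min}+\theta hB_{f\max}$, this gives $\hat\rho(1/R_{\rm env})\le1$. Hence $R_*\le R_{\rm env}$.

For the other bound we use averaging, as in [7]. Let bars denote arithmetic means over the modes. The matrix $\bar A(\theta)^T$ is the mean of all products of length $T$, so $\rho(\bar A(\theta))\le\hat\rho(\theta)$. Consequently,
$$R_*\ge\rho(\bar D_f^{-1}\bar B_f)\ge\frac{R_{\rm env}}{q\kappa},$$
where we used $\bar B_f\ge B_{f\max}/q$ and $\bar D_f\le\kappa D_{f\min}$. ∎

### A.4 Proof of Theorem 1

Call $\theta$ *admissible* if the values of all derivations under (R1)–(R3) have a common upper bound. We compare admissibility of $\theta$ with stability at a second parameter $\theta'$, chosen separately in each of the next two lemmas.

For a word $\omega=(\sigma_1,\dots,\sigma_T)$ and a nonnegative vector $c\in\mathbb R^q$, write $c(\omega)=\sum_tc_{\sigma_t}$. Put
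$$H_\omega=A_\omega(0),\qquad E_\omega=A_\omega(\theta')-H_\omega\ge\mathbf 0.$$
The matrix $H_\omega$ is diagonal, with entries
$$(H_\omega)_{ii}=\prod_t(1-d_i^{\sigma_t})\le e^{-d_i(\omega)}.$$
If $\omega$ consists of $\omega_1$ followed by $\omega_2$, then
$$E_\omega=H_{\omega_2}E_{\omega_1}+E_{\omega_2}H_{\omega_1}+E_{\omega_2}E_{\omega_1}.\tag{4}$$

**Lemma 4.** *If $\theta$ is admissible, then $R_*\le200NL/\theta$.*

**Proof.** For $c\ge\mathbf 0$, define the $N\times N$ matrix $F(c)$ by
$$F_{ij}(c)=\sup\frac{v}{\max\{1,c^\top\tau\}}.$$
The supremum runs over all budgets $\tau$ and all derivations of $(i,j,\tau)$, where $v$ is the value of the derivation. An empty supremum is zero. The matrix $F(c)$ is finite and nonincreasing in $c$.

It has three further properties:
$$F(c)\ge\theta hB_f^\sigma\quad\text{if }c_\sigma\le1,\tag{5}$$
$$F(c)^2\le2NF(c),\tag{6}$$
$$F_{ij}(c/p)\le pF_{ij}(c)\quad\text{if }c\ge d_i+d_j\text{ and }p>0.\tag{7}$$

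Property (5) follows from (R1). For (6), note that $\tau\oplus\tau'\le\tau+\tau'$. Hence
$$\max\{1,c^\top(\tau\oplus\tau')\}\le2\max\{1,c^\top\tau\}\max\{1,c^\top\tau'\}.$$
Rule (R2) then gives $F_{ia}(c)F_{aj}(c)\le2F_{ij}(c)$, and we sum over $a$.

For (7), take a derivation of $(i,j,\tau)$ with value $v$. Apply (R3) as long as $c^\top\tau\le1$, which is allowed because $c\ge d_i+d_j$. This process terminates, and it preserves $v/(c^\top\tau)$. Thus $v/(c^\top\tau)\le F_{ij}(c)$, and
$$\frac{v}{\max\{1,c^\top\tau/p\}}\le\frac{pv}{c^\top\tau}\le pF_{ij}(c).$$

Now set $\epsilon=1/(20NL)$ and $\theta'=\epsilon\theta/10$. We prove by induction on $\ell=0,\dots,L$ that, for all words $\omega$ and all $c\ge\mathbf 0$,
$$|\omega|=2^\ell\ \text{ and }\ c(\omega)\le1\quad\Longrightarrow\quad E_\omega\le\epsilon F(c).\tag{8}$$
The case $\ell=0$ follows from (5).

Let $\ell\ge1$. Let $J$ range over the dyadic blocks of $\omega$: the whole word, its halves, its quarters, and so on down to single letters. Write $J^-$ and $J^+$ for the parts of $\omega$ before and after $J$. Expanding the first two terms of (4) repeatedly gives
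$$E_\omega=\sum_JH_{J^+}X_JH_{J^-}.\tag{9}$$
Here $X_J=\theta'hB_f^\sigma$ if $J$ is the single letter $\sigma$. Otherwise $X_J=E_{J_2}E_{J_1}$, where $J_1$ and $J_2$ are the halves of $J$.

Put $\eta_J=\epsilon/10$ for single letters, and $\eta_J=2N\epsilon^2=\epsilon/(10L)$ for the other blocks. By (5), (6) and the induction hypothesis,
$$X_J\le\eta_JF(c')\quad\text{for every }c'\ge\mathbf 0\text{ with }c'(J)\le1.$$
Fix $i,j$ and let $\tilde c=c+d_i+d_j$. Apply the last inequality once with $c'=c$ and once with $c'=\tilde c/\tilde c(J)$. By (7) and $F(\tilde c)\le F(c)$, we obtain
$$(X_J)_{ij}\le\eta_J\min\{1,\tilde c(J)\}F_{ij}(c).$$

Since $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$,
$$\min\{1,\tilde c(J)\}\le c(J)+2(1-e^{-d_i(J)})+2(1-e^{-d_j(J)}).$$
Consider the blocks of one fixed length. Their values $c(J)$ sum to at most one. The sums
$$\sum_Je^{-d_i(J^+)}(1-e^{-d_i(J)}),\qquad\sum_Je^{-d_j(J^-)}(1-e^{-d_j(J)})$$
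telescope and are also at most one. These blocks therefore contribute at most $5\eta_JF_{ij}(c)$ to entry $(i,j)$ of (9). Summing over the lengths gives
$$(E_\omega)_{ij}\le5\Big(\frac{\epsilon}{10}+\frac{\ell\epsilon}{10L}\Big)F_{ij}(c)\le\epsilon F_{ij}(c).$$
This proves (8).

Finally, take $c=\mathbf 0$ and $\ell=L$. Since $2^Ld_{\min}\ge2$, every word of length $2^L$ satisfies
$$A_\omega(\theta')\le\tfrac12I+\epsilon F(\mathbf 0).$$
By (6), $\rho(F(\mathbf 0))\le2N$. The matrix on the right therefore has spectral radius at most $1/2+1/(10L)<1$. Hence $\hat\rho(\theta')<1$, and $R_*<1/\theta'=200NL/\theta$. ∎

**Lemma 5.** *If $\theta$ is not admissible, then $R_*\ge1/(512\kappa^{1/k}\theta)$. If $k\ge q$, the factor $\kappa^{1/k}$ can be omitted.*

**Proof.** Set $\theta'=512\kappa^{1/k}\theta$. Say that $(i,j,\tau)$ is *realized with value $v$* if there are a word $\omega$ and a real number $\lambda\ge1$ such that
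$$(E_\omega)_{ij}\ge\lambda v,\qquad d_a(\omega)\le\lambda\,d_a^\top\tau\quad\text{for all }a\in[N].\tag{10}$$
Thus a word may exceed its budget, provided that it produces proportionally more infection. We follow each rule in turn.

*Transmission.* The one-letter word $\sigma$, with $\lambda=1$, realizes $(i,j,e_\sigma)$ with value $256\kappa^{1/k}\theta\hat B^\sigma_{ij}$.

*Chaining.* Suppose that $(\omega,\lambda)$ realizes $(i,a,\tau)$ with value $v$, and that $(\omega',\lambda')$ realizes $(a,j,\tau')$ with value $v'$. Run $\omega'$ and then $\omega$. By (4), entry $(i,j)$ of the resulting matrix $E$ is at least $\lambda\lambda'vv'$. Also $\lambda+\lambda'\le2\lambda\lambda'$. Hence (10) holds for $\tau\vee\tau'$, with multiplier $2\lambda\lambda'$ and value $vv'/2$.

*Truncation.* The vector $\tau\vee\tau'$ has at most $2k$ nonzero entries, and the largest is kept. By the definition of $\kappa$,
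$$d_a^\top(\tau\vee\tau')\le2k\kappa\,d_a^\top(\tau\oplus\tau')\quad\text{for all }a.$$
Multiplying $\lambda$ by $2k\kappa$ and dividing the value by $2k\kappa$ therefore restores (10).

*Repetition.* Consider a maximal run of consecutive applications of (R3), taking $\tau$ to $\mu\tau$. The last application shows that $\mu(d_i+d_j)^\top\tau\le2$.

Suppose that $(\omega,\lambda)$ realizes $(i,j,\tau)$ with value $v$. Repeat $\omega$ exactly $M=\lfloor\mu/(4\lambda)\rfloor+1$ times. Then
$$(M-1)\big(d_i(\omega)+d_j(\omega)\big)\le\tfrac12.$$
Use (4) and the inequality $\prod(1-x_t)\ge1-\sum x_t$ for $x_t\in[0,1]$. This gives
$$(E_{\omega^M})_{ij}\ge\sum_{t=0}^{M-1}(H_\omega)_{ii}^{\,t}\,(E_\omega)_{ij}\,(H_\omega)_{jj}^{\,M-1-t}\ge\frac{M\lambda v}{2}.$$
Put $\tilde\lambda=4M\lambda/\mu\ge1$. Then $d_a(\omega^M)\le\tilde\lambda\,d_a^\top(\mu\tau)$ for all $a$, and $M\lambda v/2=\tilde\lambda\mu v/8$. Thus $(i,j,\mu\tau)$ is realized with value $\mu v/8$. The whole run loses only a factor $8$.

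We now count the losses. View a derivation as a tree with $g$ leaves, one for each use of (R1). It has $g-1$ chainings and at most $2g-1$ maximal runs of repetitions.

It has at most $g/k$ truncations. Indeed, the budgets at the leaves have $g$ nonzero entries in total. Combining subtrees never increases this total, and each truncation lowers it by at least $k$.

Since $(2k)^{1/k}\le2$, the product of all losses is at most
$$2^g\,8^{2g}\,(2k\kappa)^{g/k}\le(256\kappa^{1/k})^g.$$
This is offset by the extra factor $256\kappa^{1/k}$ at each leaf. Every derivation is therefore realized with at least its own value.

These values are unbounded, so the products $A_\omega(\theta')$ are unbounded. Hence $\hat\rho(\theta')\ge1$, which means $R_*\ge1/\theta'$.

If $k\ge q$, no truncation occurs, and the same argument works with $\theta'=512\theta$. ∎

We now finish the proof of Theorem 1. The constraints (2) can be satisfied at $\xi$ exactly when $\theta=2^\xi$ is admissible. Indeed, given a solution, induction shows that every derivation of $(i,j,\tau)$ has value at most $2^{u_{ij\tau}}$. Conversely, if $\theta$ is admissible, the binary logarithms of the suprema of these values satisfy (2).

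By Lemma 5, small values of $\theta$ are admissible. By Lemma 4, large values are not. The program therefore has a finite optimum $\xi_k$.

Put $\theta_k=2^{\lfloor\xi_k\rfloor}$. Values of derivations increase with $\theta$, so $\theta_k$ is admissible, while $2\theta_k$ is not. The two lemmas give
$$R_*\le\frac{200NL}{\theta_k}\le200\cdot1024\,NL\,\kappa^{1/k}R_*\le2^{18}NL\,\kappa^{1/k}R_*.$$
The factor $\kappa^{1/k}$ is absent if $k\ge q$.

There are at most $(q(L+1))^k$ budgets. The derivable triples are found by applying the rules until no new triple appears. The program has $O(N^3(q(L+1))^{2k})$ constraints, with integer data of magnitude $O(s)$. It can thus be built and solved in time $s^{O(k)}$. ∎

### A.5 Proof of Proposition 3

We use a next-generation operator, as in [10, 11]. In this proof, signals and sequences are indexed by $t\in\mathbb Z$.

Fix a signal. For a bounded scalar sequence $\phi$, let $K_i\phi$ be the unique bounded solution of
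$$y(t+1)=(1-d_i^{\sigma(t)})y(t)+h\gamma_i\phi(t).\tag{11}$$
The operator $K_i$ is linear and positive. Since $d_i^\sigma\ge h\gamma_i$, every $\phi\ge0$ satisfies
$$(K_i\phi)(t)\le\sum_{e\ge1}h\gamma_i(1-h\gamma_i)^{e-1}\phi(t-e).\tag{12}$$
Equality holds if $i$ is never flushed. The right side is convolution with a probability distribution of mean $1/(h\gamma_i)$.

For vector sequences, define $(\mathcal Kz)_i=K_i\sum_{j\to i}z_j$. Let $P=4r+2$ be the length of the ring. Then $(\mathcal K^Pz)_o=\Phi z_o$ for a positive operator $\Phi$ on scalar sequences.

A *route* $v=(v_1,\dots,v_r)\in[\nu]^r$ runs from $p_1$ to $o$ through the stores $(a,v_a)$. Let $\Phi_v$ be the composition of the operators $K_i$ along it. By linearity, $\Phi=\sum_v\Phi_v$.

**Lemma 6.** *Let $\eta>0$. If $\Phi\mathbf 1\le\eta\mathbf 1$ for every signal, then $R_*\le\eta^{1/P}$. If $\Phi\mathbf 1\ge\eta\mathbf 1$ for some signal, then $R_*\ge\eta^{1/P}$.*

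**Proof.** By (11), a bounded sequence $z$ satisfies $z=\mathbf 1+\theta\mathcal Kz$ exactly when
$$z(t+1)=A^{\sigma(t)}(\theta)z(t)+hD_f^{\sigma(t)}\mathbf 1.\tag{13}$$

Assume the first hypothesis. Every walk visits $o$ once in every $P$ steps, and $\|\mathcal K\|_\infty\le\nu$. Hence $\|\mathcal K^j\mathbf 1\|_\infty\le C\eta^{j/P}$, with $C$ independent of $j$ and of the signal.

For $\theta<\eta^{-1/P}$, the sum $z=\sum_{j\ge0}\theta^j\mathcal K^j\mathbf 1$ thus satisfies $\mathbf 1\le z\le C'\mathbf 1$, uniformly over signals. By (13), $A_\omega(\theta)\mathbf 1\le C'\mathbf 1$ for every word $\omega$. Therefore $\theta\le\theta_*$, which proves the first claim.

Assume the second hypothesis, and let $\theta<\theta_*$. Products decay exponentially, so (13) has a bounded nonnegative solution on $\mathbb Z$. Iterating $z=\mathbf 1+\theta\mathcal Kz$ gives $z_o\ge(\theta^P\eta)^j\mathbf 1$ for all $j$. Hence $\theta^P\eta\le1$. Letting $\theta$ increase to $\theta_*$ proves the second claim. ∎

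*Case 1: $G$ has a clique $v_1,\dots,v_r$.*

Put $M=\lceil1/(8rh)\rceil$. Since $h\le1/(8r)$,
$$\frac1{8r}\le Mh\le\frac1{4r}.$$
Cycle through the modes $\sigma_{1,v_1},\dots,\sigma_{r,v_r}$, holding each for $2M$ steps. No store on the route $v$ is ever flushed. Thus $K_i\mathbf 1=\mathbf 1$ for every node on this route other than the gates.

In each period, the gate $g_b$ is unflushed for $2M$ consecutive steps. At the last $M$ of these instants,
$$K_{g_b}\mathbf 1\ge1-(1-h)^M\ge Mh/2.$$
Let $p$ be the population node that follows $g_b$. Equality holds in (12) for $p$, and the first $2rM$ weights are each at least $h(1-2rMh)\ge h/2$. Any $2rM$ consecutive instants contain $M$ of the instants just described. Therefore, at all times,
$$K_pK_{g_b}\mathbf 1\ge M\cdot\frac h2\cdot\frac{Mh}{2}\ge(16r)^{-2}.$$
There are $r$ gates, so $\Phi\mathbf 1\ge\Phi_v\mathbf 1\ge(16r)^{-2r}\mathbf 1$. Lemma 6 yields
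$$R_*\ge(16r)^{-2r/(4r+2)}\ge\frac{1}{4\sqrt r}\ge\frac1{4\nu}.$$

*Case 2: $G$ has no $r$-clique.*

Fix any signal and any route $v$. Feed the sequence $\mathbf 1$ into this route, and let $y_i$ be the output at its node $i$. By (12), $0\le y_i\le1$. Let $\chi_i(t)$ be $1$ if $i$ is flushed at time $t$, and $0$ otherwise.

Put $T=\lceil\kappa^r/h\rceil$, so that $h\gamma_iT\ge1$ for all $i$. Define the shift-invariant seminorm
$$\langle\phi\rangle=\sup_{t_0\in\mathbb Z}\frac1T\sum_{t=t_0}^{t_0+T-1}|\phi(t)|.$$
By (12), $\langle K_i\phi\rangle\le\langle\phi\rangle$ for $\phi\ge0$.

First, we bound the content of a node at the times when it is flushed, and also its variation. Write $\Delta y_i(t)=y_i(t+1)-y_i(t)$. Equation (11) gives
$$\Delta y_i\le h\gamma_i(1-\kappa\chi_iy_i).$$
Over a window of $T$ steps, $\sum\Delta y_i\ge-1$. Consequently,
$$\kappa h\gamma_i\sum\chi_iy_i\le h\gamma_iT+1,\qquad\sum|\Delta y_i|=2\sum\max\{\Delta y_i,0\}-\sum\Delta y_i\le2h\gamma_iT+1.$$
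It follows that
$$\langle\chi_iy_i\rangle\le2/\kappa,\qquad\langle\Delta y_i\rangle\le3h\gamma_i.\tag{14}$$

Next, we transfer the first bound from a store $i$ on the route to a gate $g_b$. At most $4r$ nodes follow $i$ up to and including $g_b$. Each has base rate at least $\kappa\gamma_i$. Repeated use of (12) therefore gives $y_{g_b}\le\pi*y_i$, where $\pi$ is a probability distribution on the positive integers with mean at most $4r/(\kappa h\gamma_i)$.

A shift by $e$ steps changes $y_i$ by at most $e\langle\Delta y_i\rangle$ in the seminorm. Hence $\langle\pi*y_i-y_i\rangle\le12r/\kappa$, and (14) gives
$$\langle\chi_iy_{g_b}\rangle\le\frac{2+12r}{\kappa}.\tag{15}$$

Since $G$ has no $r$-clique, there are $a\ne b$ such that $v_a$ and $v_b$ are not adjacent. They may be equal. Every mode then flushes at least one of three nodes:

- a mode $\sigma_{b',u}$ with $b'\ne b$ flushes $g_b$;
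- a mode $\sigma_{b,u}$ with $u\ne v_b$ flushes $(b,v_b)$;
- the mode $\sigma_{b,v_b}$ flushes $(a,v_a)$.

Thus $\chi_{g_b}+\chi_{(b,v_b)}+\chi_{(a,v_a)}\ge1$ at all times. By (14), (15) and $r\ge2$,
$$\langle y_{g_b}\rangle\le\frac{2+2(2+12r)}{\kappa}\le\frac{27r}{\kappa}.$$
The same bound holds for the input $\phi$ of the reservoir.

Finally, the reservoir turns this average bound into a pointwise bound. Split the sum (12) into windows of length $T$. Since $1\le h\gamma_oT\le2$,
$$(K_o\phi)(t)\le\frac{h\gamma_oT}{1-e^{-h\gamma_oT}}\langle\phi\rangle\le3\langle\phi\rangle\le\frac{81r}{\kappa}.$$
Summing over the $\nu^r$ routes and using $81r\le2^{3r+2}\le\nu^{3r+2}$, we obtain
$$\Phi\mathbf 1\le\frac{81r\nu^r}{\kappa}\mathbf 1\le\frac{\nu^{4r+2}}{\kappa}\mathbf 1.$$
This holds for every signal, so Lemma 6 gives $R_*\le\nu\kappa^{-1/(4r+2)}$. ∎

### A.6 Proofs of Theorems 2–4

Let $(G,r)$ be an instance of the clique problem with $2\le r\le\nu$. By adding isolated vertices, we may assume that $\nu$ exceeds any fixed constant.

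For an integer $\alpha\ge\nu$, form $\Sigma(G,r,\kappa)$ with
$$\kappa=\alpha^{8r+4},\qquad h=1/\kappa.$$
The system has $O(\nu^6)$ matrix entries, each with $O(\nu^2\log\alpha)$ bits. Thus $s=O(\nu^8\log\alpha)$, and the system can be built in time polynomial in $\nu$ and $\log\alpha$. Proposition 3 gives
$$R_*\ge\frac1{4\nu}\ \text{ if }G\text{ has an }r\text{-clique},\qquad R_*\le\frac{\nu}{\alpha^2}\ \text{ otherwise}.\tag{16}$$
If an estimate $\hat R$ has loss less than $\alpha^2/(4\nu^2)$, then
$$G\text{ has an }r\text{-clique}\iff\hat R\ge1/(4\nu).\tag{17}$$

*Proof of Theorem 2.* Fix an integer $M>9c_0+3$, and take $\alpha=\nu^M$. For large $\nu$, we have $s\le\nu^9$. Run the supposed algorithm with $k=8r+4$. Its loss is at most
$$s^{c_0}\kappa^{1/k}\le\nu^{9c_0}\alpha<\frac{\alpha^2}{4\nu^2}.$$
By (17), it decides the clique problem in time $f(8r+4)\nu^{o(r)}$, plus polynomial construction time. This contradicts Lemma 2. ∎

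*Proof of Theorem 3.* Fix an integer $M\ge1$ with $(M+8)(1-\epsilon)<M$, and take $\alpha=2^{\nu^M}$. Multiply $B_f$ by $\alpha$. The new system satisfies Assumption 1 with $w_{\max}=\alpha$, because $h(1+\nu\alpha^2)\le1$.

By (16), its reproduction number is at least $\alpha/(4\nu)$ if $G$ has an $r$-clique, and at most $\nu/\alpha$ otherwise. Its length is $s=O(\nu^{M+8})$. Hence $2^{s^{1-\epsilon}}\le\alpha/(4\nu)$ for large $\nu$. Lemma 2 completes the proof. ∎

*Proof of Theorem 4.* For large $\nu$, take $r$ as in Lemma 3. Then $q\le N=r\nu+3r+2\le\nu^{5/3}$. Choose $\alpha\ge\nu$ with $\alpha^2>4\nu^2f(N)$.

The dimensions, the sampling period and $B_f$ do not depend on $G$. Each lifetime $1/(D_f^\sigma)_{ii}$ is either constant or a nondecreasing function of one edge indicator of $G$.

Take a monotone circuit with loss at most $f(N)$. Extend its operations to all real arguments by replacing negative arguments with zero. Use $O(qN^2)$ further operations to compute its inputs from the edge indicators. Then append the nondecreasing operation that tests whether $\hat R\ge1/(4\nu)$.

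By (17), the resulting circuit detects $r$-cliques. Lemma 3 shows that the original circuit has at least
$$2^{\Omega((\nu/\log\nu)^{1/3})}-O(qN^2)$$
operations. Since $N^{1/6}\le\nu^{5/18}$ and $5/18<1/3$, this exceeds $2^{N^{1/6}}$ for large $\nu$. ∎

### A.7 Proof of Corollary 1

Let $A^{a,\sigma}(1)$ be the linearization for virus $a$. On the system domain,
$$\mathbf 0\le z^a(t+1)\le A^{a,\sigma(t)}(1)z^a(t).$$
If $\sum_bx^b(t)\le\epsilon\mathbf 1$, then also
$$z^a(t+1)\ge(1-\epsilon)A^{a,\sigma(t)}(1)z^a(t).$$
The arguments of Appendix A.2 now prove both stability statements.

The bounds on $\max_aR_k^a$ follow by applying Theorem 1 to each virus. For the lower bounds, give all $l$ viruses the parameters used in Appendix A.6 and divide $h$ by $l$. The multi-virus sampling condition then holds. Proposition 3 still applies, because it holds for every $h\le1/\kappa$. The proofs of Theorems 2–4 are otherwise unchanged. ∎
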